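# ON THE SUFFICIENCY OF THE VANISHING HAMILTONIAN IN CONCAVE INFINITE HORIZON PROBLEMS

Claude

*Autonomous unpublished manuscript*

Michel proved that the maximum of the Hamiltonian tends to zero along an optimal trajectory. We ask when this one scalar condition, added to the maximum principle, is sufficient for optimality. In a concave problem with nonnegative utility and any number of state variables, it is sufficient if every state can be held constant, the initial state can be moved in all directions, and the boundary of the state region can be approached at most at a bounded exponential rate. For a compact convex technology and such an initial state, the answer is exact: the condition is sufficient for all concave utilities and all positive discount rates if and only if every reachable state can be held constant. In the one-sector growth model with nonnegative utility, it is sufficient when the initial capital is below the largest sustainable stock, and it is not when the initial capital is above it.

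## 1. INTRODUCTION

IN AN INFINITE HORIZON problem with $n$ state variables, the maximum principle leaves $n$ initial prices undetermined. Michel [**12**] added one equation: the maximum $M(t)$ of the Hamiltonian tends to zero. In the one-sector growth model, he used it to exclude a nonoptimal trajectory which verifies the other necessary conditions. Does it exclude all of them? Without concavity, this cannot be expected. With concavity, it would mean that one equation does the work of $n$.

Later studies of Michel's condition extend its necessity [**3**, **11**, **14**, **18**]. Sufficient conditions rest on other limit properties: on the value of the stocks at infinity [**2**, **5**], whose vanishing is also necessary under suitable assumptions [**10**], or on finite horizon adjoint variables [**4**]. The results closest to ours pass from $M(t)\to0$ to the usual transversality condition. Michel's corollary does so when a *fixed* neighborhood of zero is available as a set of speeds along the trajectory. Acemoglu [**1**, Theorem 7.13] does so, with one state variable, when the state converges or has a limiting growth rate. Both make assumptions on the asymptotic behavior of the trajectory to be tested. In the growth model, the trajectories which have to be excluded are those along which Michel's neighborhood shrinks to nothing. We know of no earlier result deciding when the condition is sufficient.

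Section 2 proves sufficiency under assumptions which bear on the data alone. Section 3 shows that, for compact convex technologies, the main one of these assumptions is also necessary. Section 4 treats three models. All the proofs of the general results are gathered in the Appendix.

## 2. A SUFFICIENT CONDITION FOR OPTIMALITY IN CONCAVE PROBLEMS

We consider the problem of [**12**]. *Maximize*

$$J=\int_0^\infty e^{-rt}g(X(t),C(t))\,dt \tag{1}$$

subject to

$$\dot X(t)=f(X(t),C(t)),\qquad X(0)=X_0. \tag{2}$$

The state lies in an open convex subset $E$ of $R^n$, and the control is a measurable function with values in a metric space $B$. The functions $f$, $g$ and their differentials $f_X$, $g_X$ with respect to the state are continuous on $E\times B$.

DEFINITIONS: A solution of (2) on $[0,\infty)$ is *admissible* if (1) converges, and *optimal* if it maximizes (1) among admissible solutions. An *extremal* is an admissible trajectory together with a locally absolutely continuous price $P(t)$ such that, for almost every $t$,

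$$\dot P(t)=-e^{-rt}g_X(X(t),C(t))-P(t)\cdot f_X(X(t),C(t)), \tag{3}$$

and $c=C(t)$ attains the supremum

$$M(t)=\sup_{c\in B}\ \big[e^{-rt}g(X(t),c)+P(t)\cdot f(X(t),c)\big]. \tag{4}$$

*Michel's condition* is

$$\lim_{t\to\infty}M(t)=0. \tag{5}$$

The set of speeds at $x$ is $F(x)=f(x,B)$, and the *technology* is $\mathcal T=\{(x,v):x\in E,\ v\in F(x)\}$. A state $x$ is *sustainable* if $0\in F(x)$, and *strictly sustainable* if $0$ is interior to $F(x)$. The problem is *concave* if the set

$$\{(x,f(x,c),z):\ x\in E,\ c\in B,\ z\le g(x,c)\}$$

is convex.

For piecewise continuous controls, the limit of $M(t)$ is $M(0)-rJ$ [**12**]. Thus (5) is the identity $rJ=M(0)$ used by Skiba [**15**].

Let $K$ be a subset of $E$ containing all admissible trajectories, and let $\bar K$ be its closure. We make three assumptions.

(H1) $g$ is nonnegative on $K\times B$.

(H2) Every state of $K$ is sustainable.

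(H3) There is $\Lambda>0$ such that $x+f(x,c)/\Lambda\in\bar K$ for all $x\in K$ and $c\in B$.

If $K$ is the positive orthant, (H3) says that no stock can fall at a relative rate greater than $\Lambda$. For an extremal, we put

$$b(t)=P(t)\cdot(X(t)-X_0),\qquad R(t)=\int_t^\infty e^{-rs}g(X(s),C(s))\,ds.$$

LEMMA 1: *In a concave problem verifying* (H1)–(H3), *every extremal verifies, for almost every* $T$ *and every* $s\in[0,T]$,

$$b(s)-R(s)\ \le\ P(T)\cdot\big(X(T)-X(T-s)\big)\ \le\ \frac{e^{\Lambda s}-1}{\Lambda}\,M(T). \tag{6}$$

PROOF: See the Appendix.

The middle term is the cost, at the prices of date $T$, of running the same trajectory with a delay $s$. The idea of shifting the trajectory in time is Michel's, and (5) says that an infinitesimal delay has no cost at infinity. The right inequality extends this to every finite delay. The left inequality then rules out a bubble in the value of the stocks.

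THEOREM 1: *Assume that the problem is concave, that* (H1)–(H3) *hold, and that* $X_0$ *is strictly sustainable. Then every extremal which verifies Michel's condition is optimal. Moreover,* $P(t)$ *and* $P(t)\cdot X(t)$ *tend to zero.*

PROOF: See the Appendix.

REMARKS: The states and the utility may be unbounded, $r$ may be any real number, and nothing is assumed about the convergence of $X(t)$.

Michel's theorem allows a multiplier $a=0$ in front of $g$. This cannot occur here, since (5) would then give $P(0)\cdot v\le0$ for all $v\in F(X_0)$, and so $P(0)=0$. Therefore, under the assumptions of Theorem 1, *an admissible trajectory with piecewise continuous control is optimal if and only if it verifies the conclusions of Michel's theorem.*

If the prices $P(t)$ of the extremal are nonnegative, its optimality follows from a weaker assumption than strict sustainability. It is enough that $F(X_0)$ contain a vector with all components positive. This is noted in the proof.

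In the bounded case, the error in (5) controls the loss of welfare.

COROLLARY: *Assume in addition that* $r>0$, *that* $K$ *is bounded, and that* $g$ *is bounded on* $K\times B$. *Let* $V(X_0)$ *be the supremum of* (1). *There are positive constants* $N$ *and* $\alpha$ *such that, for every extremal, the number* $m=\limsup_{t\to\infty} M(t)$ *is nonnegative and*

$$V(X_0)-J\le N\,m^{\alpha}. \tag{7}$$

PROOF: See the Appendix.

## 3. THE EXACT CONDITION FOR COMPACT TECHNOLOGIES

A state is *reachable* if it is the value at some date of a solution of (2). In this section, $K$ is the closure of the set of reachable states, $r$ is positive, and we assume:

(B) $E$ is bounded, $B$ is compact, $f$ is bounded, and $\mathcal T$ is convex. For every control, the solution of (2) exists for all $t\geq0$, and $K$ is contained in $E$.

For such technologies, the rate condition (H3) is a consequence of sustainability.

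LEMMA 2: *Assume* (B). *If* $X_0$ *is strictly sustainable and every reachable state is sustainable, then* (H2) *and* (H3) *hold.*

PROOF: See the Appendix.

We call $g$ *regular* if $g(x,c)=L(x,f(x,c))$, where $L$ is a $C^1$ function on $R^{2n}$ which is strictly concave on $\mathcal T$. The problem is then concave.

LEMMA 3: *Assume* (B), *and let* $g$ *be regular.*

(i) *Every* $A\in R^n$ *is the initial price of an extremal, and every solution of* (2)–(4) *on a finite interval* $[0,\tau]$ *extends to an extremal. Along an extremal,* $X$ *is* $C^1$, *and* $M(t)$ *has a limit* $m$ *which verifies*

$$m=M(t)-rR(t)\qquad\text{for every } t. \tag{8}$$

(ii) *Let* $I\subset R^n$ *be compact and connected. If the extremals with* $P(0)\in I$ *include one with* $m<0$ *and one with* $m>0$, *they include one with* $m=0$.

PROOF: See the Appendix.

THEOREM 2: *Assume* (B), *and let* $X_0$ *be strictly sustainable. The following properties are equivalent.*

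(a) *Every reachable state is sustainable.*

(b) *For every* $r>0$ *and every* $g$ *for which the problem is concave, every extremal which verifies Michel's condition is optimal.*

*If* (a) *fails, then for every sufficiently large* $r$ *there is a regular* $g$ *for which a nonoptimal extremal verifies Michel's condition.*

PROOF: See the Appendix.

When the initial state itself is not sustainable, the failure needs neither a special utility nor a large discount rate.

THEOREM 3: *Assume* (B), *with* $n\geq2$ *and* $X_0$ *not sustainable. Let* $r>0$ *and let* $g$ *be regular. Suppose that an optimal trajectory* $\bar X$ *has, at some date* $t_1$, *a derivative interior to* $F(\bar X(t_1))$. *Then, for every sufficiently large* $\rho$, *there is a nonoptimal extremal with* $\|P(0)\|=\rho$ *which verifies Michel's condition.*

PROOF: See the Appendix.

REMARK: The nonoptimal extremals of Theorems 2 and 3 have continuous speeds. If $f(x,\cdot)$ is one-to-one for each $x$, their controls are continuous too, and so belong to the class used in [**12**].

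## 4. EXAMPLES

EXAMPLE 1—*The one-sector growth model* [**7**; **12**, Example 2]: Maximize

$$\int_0^\infty e^{-rt}U\big((1-s)Q(k)\big)\,dt\qquad\text{subject to}\qquad\dot k=sQ(k)-dk,\quad k(0)=k_0>0,$$

with $s\in[0,1]$, $r>0$ and $d>0$. The functions $U$ and $Q$ are continuous and zero at $0$. On $(0,\infty)$ they are $C^2$, with positive first and negative second derivatives. We assume $U'(0)=Q'(0)=\infty$ and $Q'(\infty)=0$. Let $\bar k>0$ solve $Q(\bar k)=d\bar k$. *Michel's condition is sufficient if* $k_0<\bar k$, *and it is not sufficient if* $k_0>\bar k$.

For $k_0<\bar k$, take $K=(0,\bar k)$. At a state $k$ of $K$, the set of speeds $[-dk,\,Q(k)-dk]$ is a neighborhood of zero contained in $[-dk,\,d(\bar k-k)]$. So trajectories remain in $K$, (H3) holds with $\Lambda=d$, and Theorem 1 applies.

Now let $k_0>\bar k$. With $p=e^{rt}P$ and $\pi=\max\{p,U'(Q(k))\}$, the extremals are the solutions of the locally Lipschitz system

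$$\dot k=Q(k)-dk-(U')^{-1}(\pi),\qquad \dot p=(r+d)p-\pi Q'(k).$$

They exist for all time, since $k_0e^{-dt}\le k(t)\le k_0$ and $\dot p$ grows at most linearly in $p$. By [**7**], the optimal trajectory is unique. It is an extremal, with initial price $A^*$ say, and it converges to the modified golden rule $k^*<\bar k$, with $0<s<1$ for large $t$. At those dates consumption determines $p$. By uniqueness for the system, no extremal with $P(0)\ne A^*$ is optimal.

The limit $m(A)=M(0)-rJ$ is continuous in $A=P(0)$, because the utility is bounded. For $A$ slightly greater than $A^*$, the capital enters $(0,\bar k)$ and stays there. From then on $M(t)\geq0$, and so $m(A)\geq0$. On the other hand, for $A>0$,

$$m(A)\le U(Q(k_0))+A\,\big(Q(k_0)-dk_0\big),$$

which tends to $-\infty$ as $A$ increases. Hence $m(A)=0$ for some $A>A^*$, and this extremal is not optimal.

The same model with $d=0$ shows that strict sustainability cannot be omitted from Theorem 1. Assumptions (H1)–(H3) hold with $K=(0,\infty)$. The trajectory $s\equiv0$, $k\equiv k_0$ is an extremal, with

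$$p(t)=(1-e^{rt})\,U'(Q(k_0))\,Q'(k_0)/r\le0,$$

and $M(t)=e^{-rt}U(Q(k_0))$ tends to zero. If $Q'(k_0)>r$, a small initial saving improves on it.

EXAMPLE 2—*Growth with human capital* [**17**]: Let $Q(k,\ell)=k^\theta\ell^{1-\theta}$ with $0<\theta<1$, and let $U$ be as in Example 1. The utility is $U((1-s)Q(k,uh))$, and

$$\dot k=sQ(k,uh)-dk,\qquad\dot h=\beta(1-u)h,\qquad s,u\in[0,1],$$

with $d,\beta>0$. The problem is concave, as one sees by taking $uh$ and gross investment as controls. Put $\kappa=d^{-1/(1-\theta)}$ and $K=\{0<k<\kappa h\}$. On $K$ we have

$$0<Q(k,h)-dk\le d(\kappa h-k).$$

So trajectories starting in $K$ remain there, every state of $K$ is sustainable, and (H3) holds with $\Lambda=d$. With $s=1$ and $u$ slightly below $1$, both stocks increase. By the last remark after Theorem 1, *from an initial state in $K$, every extremal with nonnegative prices which verifies Michel's condition is optimal.* One scalar condition thus replaces two transversality conditions, without any assumption of balanced growth.

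EXAMPLE 3—*Two capital goods with a common investment budget*: Let

$$\dot x_i=c_i-d_ix_i\quad(i=1,2),\qquad c_1,c_2\geq0,\quad c_1+c_2\le1,$$

with $0<d_1\le d_2$. The sustainable states form the triangle $S=\{x\geq0:\ d_1x_1+d_2x_2\le1\}$. Take $X_0$ interior to $S$, and take for $E$ a large ball, so that (B) holds. Every interior point of $S$ is reachable by slow motion along a segment.

If $d_1=d_2$, no trajectory leaves $S$. If $d_1<d_2$, consider the control $c=(0,1)$ on the side $d_1x_1+d_2x_2=1$. The derivative of $d_1x_1+d_2x_2$ is then $d_1x_1(d_2-d_1)$, which is positive for $x_1>0$. So states outside $S$ are reachable. By Theorem 2, *Michel's condition is sufficient for all concave criteria and all positive discount rates if and only if the two depreciation rates are equal.*

## 5. CONCLUSION

For a compact convex technology and a strictly sustainable initial state, the power of Michel's condition is decided by one property: whether the economy can reach a state which it cannot maintain. If it cannot, the maximum principle and the single equation $rJ=M(0)$ certify optimality in every concave discounted problem, whatever the number of goods. If it can, nonoptimal trajectories pass both tests in some concave problems.

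Two questions are left open. The counterexamples of Theorem 2 use large discount rates, and we have not characterized sufficiency at one fixed small rate. And Theorem 1, like Michel's corollary, does not cover utilities which are unbounded below.

## APPENDIX

We write $u(t)=e^{-rt}g(X(t),C(t))$, so that $M=u+P\cdot\dot X$ almost everywhere along an extremal.

PROOF OF LEMMA 1: We first recall Arrow's argument [**2**]. Fix a date $t$ at which (3) and (4) hold. The function

$$y\mapsto\sup_c\ \big[e^{-rt}g(y,c)+P(t)\cdot f(y,c)\big]$$

is concave on the open set $E$ and finite at $X(t)$. It is therefore finite on $E$ and has a supergradient at $X(t)$. It is touched from below at $X(t)$ by the differentiable function obtained with $c=C(t)$. So every supergradient equals the gradient of that function, which is $-\dot P(t)$. Hence

$$e^{-rt}g(y,c)+P(t)\cdot f(y,c)+\dot P(t)\cdot(y-X(t))\le M(t)\qquad(y\in E,\ c\in B). \tag{A1}$$

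If $Y$ solves the state equation on some interval with control $D$, (A1) gives, almost everywhere,

$$\frac d{dt}\big[P\cdot(X-Y)\big]\geq e^{-rt}g(Y,D)-u. \tag{A2}$$

Apply (A2) on $[s,T]$ to $Y(t)=X(t-s)$. Since $Y(s)=X_0$ and $g\geq0$, we obtain the left inequality of (6).

For the right inequality, fix a date $T$ at which (A1) holds. By (H1) and (H2), and then by continuity in $y$,

$$\dot P(T)\cdot(y-X(T))\le M(T)\qquad(y\in\bar K). \tag{A3}$$

For $0\le\sigma\le T$, define

$$\delta(\sigma)=M(T)+\dot P(T)\cdot\big(X(T)-X(T-\sigma)\big).$$

This function is absolutely continuous, with $\delta(0)=M(T)$ and $\delta'(\sigma)=\dot P(T)\cdot\dot X(T-\sigma)$. By (H3), the point $y=X(T-\sigma)+\dot X(T-\sigma)/\Lambda$ belongs to $\bar K$ for almost every $\sigma$. For this $y$, (A3) reads $\delta'(\sigma)\le\Lambda\delta(\sigma)$. Therefore

$$\delta(\sigma)\le e^{\Lambda\sigma}M(T).$$

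Now take $y=X(T-\sigma)$ and $c=C(T-\sigma)$ in (A1) at date $T$. Since $g\geq0$, for almost every $\sigma$,

$$P(T)\cdot\dot X(T-\sigma)\le\delta(\sigma)\le e^{\Lambda\sigma}M(T).$$

Integration over $0\le\sigma\le s$ gives the right inequality of (6).

PROOF OF THEOREM 1: By (H1) and (H2), $M(t)\geq0$. Put $m=\limsup M(t)$. Letting $T$ tend to infinity in (6), we obtain, for every $s>0$,

$$b(s)\le R(s)+\frac{e^{\Lambda s}-1}{\Lambda}\,m. \tag{A4}$$

Let $F(X_0)$ contain the closed ball of center $0$ and radius $\epsilon>0$. Then

$$\sup_c\ P(t)\cdot f(X_0,c)\geq\epsilon\|P(t)\|. \tag{A5}$$

Inequality (A1) with $y=X_0$ gives, almost everywhere,

$$\dot b\geq\epsilon\|P\|-u. \tag{A6}$$

Assume now that $m=0$. Then $b\le R$ by (A4). Since $b(0)=0$,

$$\epsilon\int_0^s\|P\|\,dt\le b(s)+\int_0^su\,dt\le J\qquad\text{for every } s.$$

So there is a sequence $t_j\to\infty$ with $P(t_j)\to0$. Also, $b(s)+\int_0^su\,dt$ is nondecreasing and bounded, so $b$ has a limit $b_\infty\le0$.

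Let $y\in K$. By (H2), the constant trajectory $Y\equiv y$ solves the state equation. For $t_j>t$, (A2) gives

$$P(t)\cdot(X(t)-y)\le b(t_j)+P(t_j)\cdot(X_0-y)+R(t).$$

Let $j$ tend to infinity and extend by continuity in $y$:

$$P(t)\cdot(X(t)-y)\le b_\infty+R(t)\le R(t)\qquad(t\geq0,\ y\in\bar K). \tag{A7}$$

For any admissible trajectory $(Y,D)$, (A2) and (A7) imply

$$\int_0^te^{-rs}g(Y,D)\,ds-\int_0^tu\,ds\le P(t)\cdot(X(t)-Y(t))\le R(t).$$

The last term tends to zero, which proves optimality.

So far, strict sustainability has served only to obtain (A5). That inequality also holds if $P(t)\geq0$ and $F(X_0)$ contains a vector with all components at least $\epsilon$. This proves the last remark after Theorem 1.

Finally, $y=X(t)$ in (A7) gives $b_\infty\geq-R(t)$ for all $t$, and so $b_\infty=0$. By (H3), $\bar K$ contains the ball of center $X_0$ and radius $\epsilon/\Lambda$. Maximizing the left side of (A7) over this ball gives

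$$b(t)+(\epsilon/\Lambda)\|P(t)\|\le R(t).$$

Thus $P(t)\to0$, and $P(t)\cdot X(t)=b(t)+P(t)\cdot X_0\to0$.

PROOF OF THE COROLLARY: Let $g\le G$ on $K\times B$, let $\Delta$ be the diameter of $K$, and put $\lambda=\min\{\epsilon/\Delta,\,r/2\}$. The constants $N_i$ below depend only on $r,G,\Delta,\epsilon,\Lambda$. The case $m=0$ is Theorem 1, and the case $m\geq1$ follows from $V(X_0)-J\le G/r$. Let $0<m<1$.

Since $|b|\le\Delta\|P\|$, (A6) gives $\dot b\geq-\lambda b-Ge^{-rt}$. Hence $b(t)\geq-(2G/r)e^{-\lambda t}$. With (A4) and (A6), this yields

$$\epsilon\int_s^{s+1}\|P\|\,dt\le b(s+1)-b(s)+R(s)\le N_1\big(e^{-\lambda s}+me^{\Lambda s}\big).$$

Choose $t\in[s,s+1]$ at which $\|P\|$ does not exceed its mean over this interval. By (A2),

$$V(X_0)-J\le\Delta\|P(t)\|+(G/r)e^{-rt}\le N_2\big(e^{-\lambda s}+me^{\Lambda s}\big).$$

Taking $e^{(\lambda+\Lambda)s}=1/m$ gives (7), with $\alpha=\lambda/(\lambda+\Lambda)$.

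The remaining proofs use the following facts, valid under (B). The sets $F(x)$ are compact, convex, and continuous in $x$. So the set of sustainable states is closed in $E$, and $(X_0,0)$ is interior to $\mathcal T$ when $X_0$ is strictly sustainable. By Filippov's selection lemma [**8**], an absolutely continuous path with $(X,\dot X)\in\mathcal T$ almost everywhere solves the state equation for some measurable control.

PROOF OF LEMMA 2: Assumption (H2) follows from the closedness just noted.

Any two reachable states can be reached at the same date, by waiting at $X_0$. Since $\mathcal T$ is convex, their convex combinations are reachable. So $K$ is compact and convex. It contains a neighborhood of $X_0$, by slow motion along segments.

A solution of the state equation starting in $K$ is, for a short time, a limit of solutions starting at reachable states. It therefore remains in $K$. Consequently, $\nu\cdot f(y,c)\le0$ whenever $\nu$ is an outward normal to $K$ at $y$.

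Let $\Lambda>0$ bound $\|f_X\|$ on $K\times B$. Let $y$ be a boundary point of $K$ with a unique outward unit normal $\nu$, and put

$$h(x)=\max_c\ \nu\cdot f(x,c).$$

This function is concave on $E$, nonnegative on $K$, and zero at $y$. As in the proof of (A1), it has at $y$ the supergradient $\xi=\nu\cdot f_X(y,c_0)$, where $c_0$ attains the maximum at $y$. Thus $\|\xi\|\le\Lambda$ and

$$0\le h(x)\le\xi\cdot(x-y)\qquad(x\in K).$$

So $-\xi$ belongs to the normal cone of $K$ at $y$, which means $-\xi=\mu\nu$ with $0\le\mu\le\Lambda$. It follows that $h(x)\le\Lambda\,\nu\cdot(y-x)$ on $K$, that is,

$$\nu\cdot\big(x+f(x,c)/\Lambda\big)\le\nu\cdot y\qquad(x\in K,\ c\in B).$$

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [**13**, Theorem 18.8]. This proves (H3).

PROOF OF LEMMA 3: Put $H(x,p)=\max_c\,[g(x,c)+p\cdot f(x,c)]$. By strict concavity, all maximizing controls give the same speed $v(x,p)$. They also give the same vector $w(x,p)=g_X+p\cdot f_X$, because each such vector equals every supergradient of $H(\cdot,p)$ at $x$. Since $B$ is compact, $v$ and $w$ are continuous, and $H$ is $C^1$ with $H_x=w$ and $H_p=v$.

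With $p=e^{rt}P$, conditions (2)–(4) become

$$\dot X=v(X,p),\qquad\dot p=rp-w(X,p),\qquad X(0)=X_0. \tag{A8}$$

Conversely, a measurable choice of maximizing controls makes any solution of (A8) a solution of (2)–(4). Solutions exist by Peano's theorem. They extend to all $t\geq0$, because $X$ remains in $K$ and $\|\dot p\|\le N_3(1+\|p\|)$ for a constant $N_3$. They are admissible, since $|g|$ has a bound $G$ on $K\times B$. Differentiation of $M=e^{-rt}H(X,p)$ gives $\dot M=-ru$. This proves (i).

For (ii), take $T$ so large that $M(T)<0$ for the first given extremal and $M(T)>0$ for the second. By Kneser's theorem [**9**, Chapter II, Section 4], the values at $T$ of the solutions of (A8) with a given $p(0)$ form a compact connected set. By Ascoli's theorem, this set is upper semicontinuous in $p(0)$. Its union over $p(0)\in I$ is therefore connected.

So some solution with $p(0)\in I$ has $M(T)=0$. From $\dot M=-ru$, it verifies $|M(t)|\le Ge^{-rt}$ on $[0,T]$. As $T$ tends to infinity, a subsequence of these solutions converges uniformly on compact intervals. The limit is a solution of (A8) with $p(0)\in I$ and $|M(t)|\le Ge^{-rt}$ for every $t$.

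PROOF OF THEOREM 2: Assume (a). Since $r>0$, adding a constant to $g$ changes neither the extremals, nor the optimal trajectories, nor (5). So we may assume (H1), and (b) follows from Lemma 2 and Theorem 1.

Now assume that (a) fails, and translate so that $X_0=0$. Recall that $(0,0)$ is interior to the convex set $\mathcal T$. Hence $\theta z$ is interior to $\mathcal T$ whenever $z\in\mathcal T$ and $0\le\theta<1$.

*Step 1: a smooth route to a state which is not sustainable.* Let $\gamma$ be the gauge of the convex set of sustainable states. It is convex, positively homogeneous, and Lipschitz. A state $x\in E$ is sustainable if and only if $\gamma(x)\le1$. If $\gamma(x)<1$, then $(x,0)$ is interior to $\mathcal T$.

Some trajectory $Y$ reaches the set $\{\gamma>1\}$. So there is a date $t$ at which $(Y(t),\dot Y(t))\in\mathcal T$, $\gamma(Y(t))>1$, and $\gamma\circ Y$ has a positive derivative. Put

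$$(y,v)=\big(Y(t),\dot Y(t)\big)\big/\gamma(Y(t)).$$

This point is interior to $\mathcal T$. The convex function $s\mapsto\gamma(y+sv)$ has value $1$ and a positive derivative at $s=0$. For small $\eta>0$, it is positive and strictly increasing on $[-\eta,\eta]$, and $(y+sv,v)$ is interior to $\mathcal T$ on this interval.

The broken line from $0$ to $y-\eta v$ to $y+\eta v$ is simple, since $\gamma$ increases strictly along it. Round its corner inside the open set $\{\gamma<1\}$. Travel along it slowly until the rounded corner is passed. Then increase the speed through positive multiples of $v$, so as to attain $v$ before arriving at $y$, and keep this speed. We obtain a smooth embedding $\Gamma:[0,\tau]\to K$ such that $\Gamma(0)=0$, the pair $(\Gamma,\dot\Gamma)$ is always interior to $\mathcal T$, and $x_1=\Gamma(\tau)$ is not sustainable.

A smooth extension of $\dot\Gamma$ is a selection of $F$ near this arc. Near any other point $x\in E$, a constant is a selection of $F$: take $\theta v'$, with $\theta<1$ close to $1$ and $v'\in F(x/\theta)$. By a partition of unity, there is a smooth vector field $\varphi$ on $R^n$, with compact support, such that $\varphi(\Gamma(t))=\dot\Gamma(t)$ and $\varphi(x)\in F(x)$ on a neighborhood of $K$. In particular, $\varphi(0)$ is interior to $F(0)$.

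*Step 2: the utility.* We use the device by which a given feedback is made optimal in a concave problem with heavy discounting [**6**, **16**]. Put

$$L(x,v)=-\tfrac12\|v-\varphi(x)\|^2+x\cdot v-\tfrac r2\|x\|^2,\qquad g(x,c)=L(x,f(x,c)).$$

On the bounded set $\mathcal T$, we have $L_{vv}=-\mathrm{Id}$, while $L_{xv}$ and $L_{xx}+r\,\mathrm{Id}$ are bounded independently of $r$. So $g$ is regular for large $r$.

Let $g_0(x,c)=-\frac12\|f(x,c)-\varphi(x)\|^2$. Then $-G_0\le g_0\le0$, with $G_0$ independent of $r$. Along every trajectory,

$$e^{-rt}g=e^{-rt}g_0+\frac d{dt}\Big[\tfrac12e^{-rt}\|X\|^2\Big]. \tag{A9}$$

Hence $J=\int_0^\infty e^{-rt}g_0\,dt\le0$. The solution of $\dot X=\varphi(X)$, $X(0)=0$ is admissible and gives $J=0$, so it is the only optimal trajectory.

The initial speed of an extremal with $P(0)=A$ maximizes $-\frac12\|v-\varphi(0)\|^2+A\cdot v$ on $F(0)$. Since $\varphi(0)$ is interior, this speed differs from $\varphi(0)$ unless $A=0$. Speeds along extremals are continuous, so *no extremal with $P(0)\ne0$ is optimal.* Also, by (8) and $J\le0$,

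$$m\geq M(0)=\max_c\ \big[g_0(0,c)+A\cdot f(0,c)\big]. \tag{A10}$$

The right side is zero for $A=0$ and tends to $+\infty$ with $\|A\|$.

*Step 3: an extremal with $m<0$.* The compact convex set $F(x_1)$ does not contain $0$. So there are a vector $\pi$ and a neighborhood $W$ of $x_1$, both independent of $r$, such that

$$\pi\cdot f(x,c)<-G_0\qquad(x\in W,\ c\in B).$$

Among the solutions of (2) on $[0,\tau]$, maximize

$$\int_0^\tau e^{-rt}g\,dt+e^{-r\tau}\Big(\pi\cdot X(\tau)-\tfrac12\|X(\tau)\|^2\Big).$$

By (A9), this equals $\int_0^\tau e^{-rt}g_0\,dt+e^{-r\tau}\pi\cdot X(\tau)$. A maximizer $X$ exists by the Filippov–Cesari theorem [**8**], since the states and controls lie in compact sets and the problem is concave. Comparison with $\Gamma$ gives

$$\tfrac12\int_0^\tau e^{r(\tau-t)}\|\dot X-\varphi(X)\|^2\,dt\le\|\pi\|\operatorname{diam}K.$$

By the Cauchy–Schwarz inequality,

$$\int_0^\tau\|\dot X-\varphi(X)\|\,dt\le\big(2\|\pi\|\operatorname{diam}K/r\big)^{1/2}.$$

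Gronwall's lemma then shows that $X(\tau)\in W$ for all large $r$. Fix such an $r$, for which $g$ is also regular.

The maximum principle with free final state gives a solution of (2)–(4) on $[0,\tau]$ with $P(\tau)=e^{-r\tau}(\pi-X(\tau))$. Extend it to an extremal by Lemma 3. The definition of $g$ and (A9) give

$$M(\tau)=e^{-r\tau}\Big(\max_c\big[g_0(X(\tau),c)+\pi\cdot f(X(\tau),c)\big]-\tfrac r2\|X(\tau)\|^2\Big),$$

$$rR(\tau)=r\int_\tau^\infty e^{-rt}g_0\,dt-\tfrac r2e^{-r\tau}\|X(\tau)\|^2.$$

Subtracting and using (8), we obtain

$$m\le e^{-r\tau}\Big(\max_c\ \pi\cdot f(X(\tau),c)+G_0\Big)<0.$$

*Step 4: an extremal with $m=0$.* Let $A_-$ be the initial price of the extremal of Step 3. By (A10), $A_-\ne0$. Again by (A10), for large $\lambda>1$, the extremals with initial price $\lambda A_-$ have $m>0$. Lemma 3, applied to the segment $I=[A_-,\lambda A_-]$, gives an extremal with $m=0$ and $P(0)\in I$. This segment does not contain $0$, so by Step 2 the extremal is not optimal.

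PROOF OF THEOREM 3: Since $0\notin F(X_0)$, there are a unit vector $\nu$ and $\epsilon>0$ with $\nu\cdot f(X_0,c)\le-\epsilon$ for all $c$. Let $|g|\le G$ on $K\times B$. By (8),

$$m\le2G-\epsilon\rho\quad\text{if }P(0)=\rho\nu,\qquad m\geq\epsilon\rho-2G\quad\text{if }P(0)=-\rho\nu.$$

The sphere of radius $\rho$ is connected because $n\geq2$. For $\rho>2G/\epsilon$, Lemma 3 therefore gives an extremal with $\|P(0)\|=\rho$ and $m=0$.

Suppose that this extremal is optimal. By strict concavity of $L$, its state trajectory is $\bar X$. Its speed at $t_1$ is then interior to the set of speeds, and the maximum condition gives

$$p(t_1)=-L_v\big(\bar X(t_1),\dot{\bar X}(t_1)\big).$$

The estimate $\|\dot p\|\le N_3(1+\|p\|)$ now bounds $\|P(0)\|$ by a constant independent of $\rho$. For $\rho$ greater than this constant, the extremal is not optimal.
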